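# Optimal Private Means and Simple Tests for Subexponential Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely an estimator satisfying $\epsilon$-Gaussian differential privacy, with $\epsilon$ fixed, can follow the sample mean of subexponential data. Chen, Pasupathy and Awan (2026) obtained the error $O_p((\log n)^{3/2+k}\sqrt{\log\log n}/n)$, $k\in(0,1]$, for distributions with a bounded density. We remove the density assumption and reach the optimal order $\log n/n$. We then find the exact constant. Let $R_n$ be the distance between the $1/n$ and $1-1/n$ quantiles. For $\epsilon\le2$, the least mean squared distance to the sample mean is $(V(\epsilon)+o(1))R_n^2/n^2$, where $V(\epsilon)$ is explicit and slightly below $\epsilon^{-2}$. This holds at every nondegenerate subexponential distribution along sample sizes of logarithmic density one, and a single estimator attains it. For log-concave data and every $\epsilon$, no sample sizes are excluded and we identify all possible limit laws of the error. We also obtain the exact second term of the minimax population risk, and the exact logarithmic loss in type II error for a simple hypothesis against a fixed alternative.

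## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) limits what a published statistic reveals about any one record. When the privacy budget is fixed, a mean can be estimated privately with the same first-order accuracy as the sample mean $\bar X$. The cost of privacy then lies in the next term, and this term is what separates one efficient procedure from another.

Chen, Pasupathy and Awan (2026) study this term under Gaussian differential privacy (GDP). For subexponential data with a bounded density, their main theorem gives an $\epsilon$-GDP estimator with

$$|\mu_{DP}-\bar X|=O_p\Big(\frac{(\log n)^{3/2+k}\sqrt{\log\log n}}{n}\Big),\qquad k\in(0,1]. \tag{1}$$

They use it to build asymptotically efficient tests. The privacy term in their lower bound has order $1/n$, so neither the power of the logarithm nor the constant is determined. In this paper, we determine both.

**Contributions:**

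- **Optimal private mean estimation.** We improve (1) to $O_p(\log n/n)$ for all subexponential distributions, with no density assumption and no knowledge of location or scale. With another tuning, the same algorithm adapts to the quantile range $R_n$ with the exact constant (Theorem 8). No estimator can have both guarantees, and the factor we lose in combining them may grow arbitrarily slowly (Proposition 11).

- **A lower bound at each distribution.** Our converse holds even for estimators that know the data distribution. For log-concave data, the possible limit laws of $n(\hat\mu-\bar X)/R_n$ are exactly the noise laws that are $\epsilon$-GDP at sensitivity one (Theorem 9). For $\epsilon\le2$, we find the unique such law with the least second moment, and it is not Gaussian (Proposition 5).

- **Exact population risk and testing error.** We obtain the second term of the minimax risk (Theorem 10). For a Gaussian mean in a compact interval and $\epsilon\le2$, this risk is $\sigma^2/n+(8V(\epsilon)+o(1))\sigma^2\log n/n^2$. For simple hypotheses, privacy multiplies the optimal type II error by $\exp\{(1+o(1))R_n^2/(2\epsilon^2)\}$ (Theorem 12).

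**Organization:** Section 2 fixes notation for testing and privacy. Section 3 presents the algorithms, their utility and the lower bounds. Section 4 treats simple hypotheses, and Section 5 discusses limitations. Proofs are in the Appendix.

**Related Work:** The closest work is Chen et al. (2026), whose formulation we adopt. Finding a clamping range from a noisy histogram is an idea of Karwa and Vadhan (2018). Huang et al. (2021), Dong and Yi (2023) and Dick et al. (2023) give instance-dependent guarantees that are optimal up to logarithmic or doubly logarithmic factors. For integer data of width $\gamma$, Dong and Yi obtain the error $O(\gamma\log\log\gamma/(\epsilon n))$ under pure DP. The lower bounds in this line of work take a worst case over related data sets, whereas Theorem 9 holds under the given distribution.

For symmetric subgaussian data, Bun and Steinke (2019) obtain the risk $\sigma^2/n+O(\sigma^2\log n/(\epsilon n)^2)$ under concentrated DP, with the range of the mean fixed. Theorem 10 shows that this logarithm is necessary under GDP and gives its constant. For data in a known bounded interval, Kulesza et al. (2024) obtain exact constants under pure DP.

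Geng and Viswanath (2016) found the optimal additive noise for pure DP. Our optimal noise is a canonical noise distribution in the sense of Awan and Vadhan (2023), built by a Bayesian remapping like that of Ghosh et al. (2012). A result of Awan and Ramasethu (2024) makes Gaussian noise optimal if every shift $t$ must be $|t|\epsilon$-GDP, which is more than privacy requires.

The noisy clamped likelihood ratio test is due to Canonne et al. (2019). Couplings are a standard tool for private lower bounds (Acharya et al., 2021). Ours is a size-bias coupling between two perturbations of the same distribution.

## 2 Background

Throughout, $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. We write $[x]_a^b=\min\{\max\{x,a\},b\}$.

### 2.1 Hypothesis Testing

A test $\phi:\mathcal X^n\to[0,1]$ gives the probability of rejection. For $H_0:P$ against $H_1:Q$, it has level $\alpha$ if $\mathbb E_P\phi\le\alpha$, and its type II error is $\mathbb E_Q(1-\phi)$. By the Neyman–Pearson Lemma, this error is minimized by thresholding $\sum_i\ell(X_i)$, where $\ell=\log(dQ/dP)$.

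### 2.2 Differential Privacy

Let $H_\epsilon(\alpha)=\Phi(\Phi^{-1}(\alpha)+\epsilon)$. This function is continuous, increasing and strictly concave on $[0,1]$, and $H_\epsilon\circ H_{\epsilon'}=H_{\epsilon+\epsilon'}$.

**Definition 1 (GDP; Dong et al., 2022).** A mechanism $\mathcal M$ is $\epsilon$-GDP if $\mathbb P(\mathcal M(\underline x')\in E)\le H_\epsilon(\mathbb P(\mathcal M(\underline x)\in E))$ for all measurable $E$ and all $\underline x,\underline x'\in\mathcal X^n$ differing in one record. A test is $\epsilon$-GDP if its decision is.

We use two results of Dong et al. (2022). Adding independent $N(0,\Delta^2/\epsilon^2)$ coordinates to a statistic of $\ell_2$-sensitivity $\Delta$ is $\epsilon$-GDP. The adaptive composition of an $\epsilon_1$-GDP and an $\epsilon_2$-GDP mechanism is $\sqrt{\epsilon_1^2+\epsilon_2^2}$-GDP.

Suppose that random data sets $\underline X,\underline X'$ differ in at most $j$ records. Iterating Definition 1 and applying Jensen's inequality gives, for every measurable $f$ with values in $[0,1]$,

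$$\mathbb E f(\mathcal M(\underline X'),\underline X)\le H_{j\epsilon}\big(\mathbb E f(\mathcal M(\underline X),\underline X)\big). \tag{2}$$

## 3 Problem Formulation and Basic Algorithms

We first identify the scale of the error and the best noise at that scale. We then give the algorithms and the matching lower bounds.

### 3.1 Problem Formulation

Let $X_1,\dots,X_n$ be i.i.d. from $P$, with mean $\mu$, variance $\sigma^2$ and sum $S$. The budget $\epsilon>0$ is fixed. Chen et al. (2026) assume:

- **(A.1)** $P$ has a bounded density.
- **(A.2)** For some $s>0$, $P(|X-\mu|\ge c)\le2e^{-c/s}$ for all $c>0$.

Our estimator needs only (A.2). Define the lower and upper quantiles and the quantile range by

$$a(p)=\inf\{x:P(X\le x)\ge p\},\qquad b(p)=\sup\{x:P(X\ge x)\ge p\},$$
$$R_n=R_n(P)=b(1/n)-a(1/n).$$

Under (A.2), both quantiles lie within $s\log(2/p)$ of $\mu$ for $p\le1/2$, so $R_n\le2s\log(2n)$. For Gaussian data $R_n\sim\sigma\sqrt{8\log n}$, and for Laplace data of scale $s$ we have $R_n\sim2s\log n$.

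Put $L=\log n$ and $\lambda=\exp(L^{1/4})$. We bracket $R_n$ using inner and outer quantiles:

$$a^-=a(\lambda/n),\quad b^-=b(\lambda/n),\quad a^+=a\big(1/(\lambda n)\big),\quad b^+=b\big(1/(\lambda n)\big),\quad R^\pm=b^\pm-a^\pm.$$

To obtain uniform statements, we let the distribution depend on $n$.

**Definition 2 (Regular Sequence).** Let $\mathcal N\subseteq\mathbb N$ be infinite. A sequence $(P_n)_{n\in\mathcal N}$ is *regular* if it satisfies (A.2) with a common $s$, has bounded means, and obeys $\liminf R^->0$ and $R^+/R^-=1+O(L^{-1/2})$. Limits for such a sequence are taken along $\mathcal N$.

Regularity excludes no nondegenerate subexponential distribution. It only excludes a sparse set of sample sizes.

**Lemma 3.**

1. *For every nondegenerate $P$ satisfying (A.2), the constant sequence $P_n=P$ is regular on a set $\mathcal N$ with $\sum_{n\le x,\,n\notin\mathcal N}1/n=o(\log x)$.*
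2. *Every sequence of log-concave densities with bounded means, and with variances bounded away from $0$ and $\infty$, is regular on $\mathcal N=\mathbb N$.*

### 3.2 Optimal Additive Noise

**Definition 4.** A real random variable $N$ is an *$\epsilon$-noise* if, for all Borel sets $E$ and all $|t|\le1$,

$$\mathbb P(N+t\in E)\le H_\epsilon(\mathbb P(N\in E)). \tag{3}$$

Let $v(\epsilon)$ be the infimum of $\mathbb EN^2$ over all $\epsilon$-noises.

Adding $\Delta N$ to a statistic of sensitivity $\Delta$ is $\epsilon$-GDP. Since $Z/\epsilon$ is an $\epsilon$-noise, $v(\epsilon)\le\epsilon^{-2}$. Define

$$p(z)=\sum_{k\in\mathbb Z}\varphi(z-k\epsilon),\qquad m(z)=\frac{\sum_k k\,\varphi(z-k\epsilon)}{p(z)},$$
$$J(\epsilon)=\int_0^\epsilon\frac{p'(z)^2}{p(z)}\,dz,\qquad V(\epsilon)=\frac{1-J(\epsilon)}{\epsilon^2}.$$

Thus $m(z)$ is the flat-prior posterior mean of an integer $k$ given the observation $k\epsilon+Z=z$.

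**Proposition 5 (Optimal Noise).** *We have $\mathbb E\,m(Z)^2=V(\epsilon)\in(0,\epsilon^{-2})$.*

1. *If $N$ satisfies (3) for $t=-1$, then $\mathbb EN^2\ge V(\epsilon)$, with equality only if $N$ has the law of $m(Z)$.*
2. *If $\epsilon\le2$, then $m(Z)$ is an $\epsilon$-noise, so $v(\epsilon)=V(\epsilon)$. In this range $J(\epsilon)<0.0021$.*

For $\epsilon\le2$, Gaussian noise is therefore suboptimal, but by at most about $0.2\%$. The next lemma allows us to spend a vanishing part of the budget on finding the range.

**Lemma 6.** *The infimum $v(\epsilon)$ is attained by a centered noise. If $N$ is an $\epsilon$-noise and $0<\epsilon_n\to\epsilon$, there are $\epsilon_n$-noises $N_n\xrightarrow{d}N$. If $N$ is centered with finite variance, they can be chosen centered, with $\mathbb EN_n^2\to\mathbb EN^2$.*

### 3.3 Private Range Estimation

We use a noisy histogram on a geometric grid. Its thresholds are lowest near $\pm\log n$, where a missed observation costs the most. The final widening captures extreme observations that are too few to be detected.

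**Algorithm 1:** `GDP-Range`$(\underline x,\epsilon,\omega)$, for $n\ge3$ and $\omega\ge2$.

1. Set $M=\lceil2\omega\log L\rceil$, $\tau=\sqrt2\,\omega/\epsilon$, and $y_j=Le^{j/\omega}$ for $|j|\le M$.
2. Form the cell $[-y_{-M},y_{-M}]$, of index $-M$. For $-M<j\le M$, form the cells $(y_{j-1},y_j]$ and $[-y_j,-y_{j-1})$, of index $j$.
3. For each cell $C$ of index $j$, let $n_C$ be its count and put $z_C=\omega+|j|/\omega$. Mark $C$ if $n_C+\tau Z_C>\tau z_C$, where the $Z_C$ are independent standard normals.
4. Let $[a_0,b_0]$ be the closed convex hull of the marked cells, or $\{0\}$ if there are none.
5. Output $\hat a=a_0-(b_0-a_0)/\omega$ and $\hat b=b_0+(b_0-a_0)/\omega$.

### 3.4 Private Mean Estimation

**Algorithm 2:** `GDP-RangeMean`$(\underline x,\epsilon,\omega)$.

1. Obtain $[\hat a,\hat b]$ from `GDP-Range`$(\underline x,\epsilon,\omega)$, and put $\hat R=\hat b-\hat a$.
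2. Draw an independent $\epsilon_n$-noise $N_n$, where $\epsilon_n=\epsilon\sqrt{1-\omega^{-2}}$.
3. Output $\hat\mu=n^{-1}\big(\sum_i[x_i]_{\hat a}^{\hat b}+\hat RN_n\big)$.

**Proposition 7 (GDP Guarantee).** *Algorithm 2 is $\epsilon$-GDP.*

Indeed, the histogram has $\ell_2$-sensitivity $\sqrt2$, so the first step is $(\epsilon/\omega)$-GDP. Given its output, the clamped sum has sensitivity $\hat R$, and composition applies.

**Theorem 8 (`GDP-RangeMean` Utility).** *Let $\omega=\omega_n\ge2$ satisfy $\omega=O(\log\log n)$.*

*(a) If $P$ satisfies (A.2) and $(N_n)$ is tight, then $|\hat\mu-\bar X|=O_p(\omega^3\log n/n)$. In particular, $\omega=2$ and $N_n=Z/\epsilon_n$ give*

$$|\hat\mu-\bar X|=O_p(\log n/n).$$

*(b) For a regular sequence, if $\omega\to\infty$ and $N_n\xrightarrow{d}N$, then*

$$n(\hat\mu-\bar X)/R_n\xrightarrow{d}N.$$

*(c) For a regular sequence, if $\omega=\max\{2,\log\log n\}$, $\mathbb EN_n=0$ and $\mathbb EN_n^2\to w<\infty$, then*

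$$\mathbb E(\hat\mu-\bar X)^2=(w+o(1))\frac{R_n^2}{n^2},\qquad \mathbb E(\hat\mu-\mu)^2=\frac{\sigma^2}{n}+(w+o(1))\frac{R_n^2}{n^2}.$$

**Proof Sketch.** An unmarked cell contains few observations, and the resulting clamping errors form a geometric series. This gives (a). Along a regular sequence, with high probability the interval contains every observation and has length $(1+o(1))R_n$. This gives (b). For (c), the clamping error essentially depends only on a polylogarithmic number of observations, so its correlation with the sample mean can be ignored. ∎

By Lemma 6, any $\epsilon$-noise can serve as $N$ in (b), and $w=v(\epsilon)$ is possible in (c). For $\epsilon\le2$, it suffices to take $N_n=m(Z)$, with $m$ computed at the budget $\epsilon_n$. Every tuning allowed in the theorem improves on (1), and $\hat\mu$ obeys the same central limit theorem as $\bar X$.

### 3.5 Lower Bounds

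**Theorem 9 (Limit Laws of the Error).** *Let $(P_n)$ be regular, and let $\tilde\mu_n$ be any $\epsilon$-GDP estimators, which may depend on $P_n$. Put $\xi_n=n(\tilde\mu_n-\bar X)/R_n$.*

1. *Every subsequential limit $\xi$ of $\xi_n$ in distribution has $\mathbb E\xi^2\ge V(\epsilon)$. Hence $\liminf\mathbb E\xi_n^2\ge V(\epsilon)$.*
2. *If each $P_n$ has a unimodal density, every such limit is an $\epsilon$-noise. Hence $\liminf\mathbb E\xi_n^2\ge v(\epsilon)$.*

Laplace data show that the order $\log n/n$ in Theorem 8(a) cannot be improved. The constant for $\mathbb E(\hat\mu-\bar X)^2$ in Theorem 8(c) is optimal along every regular sequence when $\epsilon\le2$, and for every $\epsilon$ when the densities are also unimodal. In the unimodal case, Theorems 8(b) and 9 together describe all attainable limit laws.

For the population risk, define the normalized excess over the sample mean by

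$$\mathcal E_n(\tilde\mu,P)=n^2\big\{\mathbb E_P(\tilde\mu-\mu)^2-\sigma^2/n\big\}.$$

**Theorem 10 (Second-Order Minimax Risk).** *The infima below are over all $\epsilon$-GDP estimators.*

1. *Let $f$ be a log-concave density with unbounded support, and let $P_\theta$ have density proportional to $e^{\theta x}f(x)$. Let $\Theta$ be a nondegenerate compact interval in the interior of the natural parameter space. Then*
$$\inf_{\tilde\mu}\sup_{\theta\in\Theta}\frac{\mathcal E_n(\tilde\mu,P_\theta)}{R_n(P_\theta)^2}\to v(\epsilon).$$
*Algorithm 2 attains this limit without knowing $f$ or $\Theta$.*

2. *Fix $s,c_0>0$, and let $\mathcal P$ contain the distributions that satisfy (A.2) with this $s$ and have $|\mu|\le c_0$. Then*
$$\inf_{\tilde\mu}\sup_{P\in\mathcal P}\mathcal E_n(\tilde\mu,P)\sim\inf_{\tilde\mu}\sup_{P\in\mathcal P}n^2\,\mathbb E_P(\tilde\mu-\bar X)^2\sim4v(\epsilon)s^2\log^2n.$$
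*The same holds if (A.1) is also imposed.*

Taking $f$ Gaussian gives the expansion stated in the Introduction. The estimator that attains the second part uses $s$ and $c_0$.

Theorem 8(b) requires $\omega\to\infty$, which costs an arbitrarily slowly growing factor in Theorem 8(a). Finite mixtures of uniform distributions on intervals are regular with bounded $R_n$, so the next result shows that this cost is unavoidable.

**Proposition 11.** *Suppose that $\epsilon$-GDP estimators satisfy $\tilde\mu_n-\bar X=o_p(\log n/n)$ under every finite mixture of uniform distributions on intervals. Then there is a distribution satisfying (A.1) and (A.2) under which $\tilde\mu_n-\bar X$ is not $O_p(\log n/n)$.*

## 4 Optimal Private Tests for Simple Hypotheses

Fix $\alpha\in(0,1)$ and distinct, mutually absolutely continuous distributions $P$ and $Q$. Let $\beta_n$ be the least type II error among level-$\alpha$ tests, and let $\beta_n^\epsilon$ be the infimum among those that are $\epsilon$-GDP. Bahadur efficiency one, in the sense of Chen et al. (2026), means that the logarithm of the type II error is within $o(n)$ of $\log\beta_n$. We determine the smallest possible gap.

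In this section, $a^\pm,b^\pm,R^\pm$ and $R_n$ refer to the law of $\ell(X)$ under $P$. They are known, so no budget is needed to estimate them. Let $\phi_n$ reject when

$$\sum_{i=1}^n[\ell(X_i)]_{a^+}^{b^+}+R^+Z/\epsilon>k_n',$$

where $k_n'$ gives size exactly $\alpha$. This test is $\epsilon$-GDP. We use one further condition:

- **(A.3)** For some $C$, $Q(\ell>y)\le Ce^yP(\ell>y)$ for all $y\ge0$.

Equivalently, $\mathbb E_P[e^{\ell-y}\mid\ell>y]$ is bounded. This holds when $\ell(X)$ has a log-concave density under $P$, because the conditional expectation is then nonincreasing in $y$ and finite at $y=0$.

**Theorem 12 (GDP Simple Hypothesis Test).** *Suppose that the law of $\ell(X)$ under $P$ is unbounded and satisfies (A.1) and (A.2), and that (A.3) holds. Along any set of sample sizes on which this law is regular,*

$$\log\frac{\beta_n^\epsilon}{\beta_n}=(1+o(1))\frac{R_n^2}{2\epsilon^2}.$$

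*The same expansion holds for the type II error of $\phi_n$.*

For $N(0,1)$ against $N(\delta,1)$, the theorem gives $\beta_n^\epsilon=\beta_n\,n^{4\delta^2/\epsilon^2+o(1)}$ as $n\to\infty$ through all integers.

## 5 Discussion

At a fixed budget, the cost of privacy for a mean is that of one additive noise calibrated to the quantile range $R_n$. Along regular sequences, learning this range is asymptotically free, and knowing the whole distribution does not reduce the distance to $\bar X$.

The results have limits. We have a closed form for $v(\epsilon)$ only when $\epsilon\le2$. For larger budgets and distributions without a unimodal density, we only place the optimal constant between $V(\epsilon)$ and $v(\epsilon)$. Our remainder bounds decay slowly, and we make no claim about small-sample performance. Vanishing budgets, vector-valued data and composite hypotheses are not treated.

## Appendix A. Proofs and Technical Details

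Asymptotic inequalities are asserted for all sufficiently large $n$. A quantity is *negligible* if it is $O(L^{-k})$ for every $k$; for example, $1/\lambda$ is negligible. The definition of the quantiles gives

$$P([a^+,a^-])\ge\frac{\lambda}{2n},\qquad P([b^-,b^+])\ge\frac{\lambda}{2n},\qquad P([a^+,b^+]^c)\le\frac{2}{\lambda n}. \tag{4}$$

### A.1 Proofs for Section 3.1

**Proof of Lemma 3.** Put $W(y)=b(e^{-y})-a(e^{-y})$, so that $R^\pm=W(L\pm L^{1/4})$.

*Part 1.* The function $W$ is nondecreasing, eventually positive, and $O(y)$. For large integers $k$, let $\delta_k$ be the increment of $\log W$ over $[k-2k^{1/4},k+2k^{1/4}]$. The intervals with $k\le Y$ split into $O(Y^{1/4})$ families of disjoint intervals. Hence $\sum_{k\le Y}\delta_k=O(Y^{1/4}\log Y)$, and only $O(Y^{3/4}\log Y)$ of these $k$ have $\delta_k>k^{-1/2}$.

Remove every $n$ for which $\lfloor L\rfloor$ is such a $k$. Each such $k$ contributes $O(1)$ to the sum of $1/n$, which proves the density claim. For the remaining large $n$, $\log(R^+/R^-)\le\delta_{\lfloor L\rfloor}=O(L^{-1/2})$.

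*Part 2.* A log-concave density is at most $1/\sigma$ and satisfies $P(|X-\mu|\ge c\sigma)\le e^{1-c}$ (Lovász and Vempala, 2007, Section 5). So (A.2) holds with $s=2\sigma$, and $R^-\ge\sigma(1-2\lambda/n)$.

Both tail functions are log-concave, so $y\mapsto b(e^{-y})$ and $y\mapsto-a(e^{-y})$ are concave. Since $W(\log2)=0$, the ratio $W(y)/(y-\log2)$ is nonincreasing. Thus $R^+/R^-=1+O(L^{-3/4})$. ∎

### A.2 Proofs for Section 3.2

**Proof of Proposition 5.** The function $m$ is odd and satisfies $m(z+\epsilon)=m(z)+1$. Its derivative is $\epsilon$ times a posterior variance, so it is positive. With $h=\log p$, differentiation gives $\epsilon m(z)=z+h'(z)$. Folding integrals over the period $\epsilon$ of $h$ gives

$$\mathbb E\,h'(Z)^2=\int_0^\epsilon h'^2p=J,\qquad \mathbb E\,Zh'(Z)=-\int_0^\epsilon h'p'=-J.$$

Hence $\mathbb E\,m(Z)^2=V$, and so $V>0$. Put $\kappa=2\pi/\epsilon$ and $q=e^{-\kappa^2/2}$. Poisson summation gives $p(z)=\epsilon^{-1}\sum_kq^{k^2}e^{ik\kappa z}$. This is not constant, so $J>0$.

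*Part 1.* Assume $\mathbb EN^2<\infty$, and let $F$ be the distribution function of $N$. By (3), $F(u+1)\le H_\epsilon(F(u))$. Put $g=m^{-1}$. Then $F_*=\Phi\circ g$ is the distribution function of $m(Z)$, and $F_*(u+1)=H_\epsilon(F_*(u))$.

Define $d(u)=(F(u)-F_*(u))/\varphi(g(u))$. The tangent to $H_\epsilon$ at $F_*(u)$ has slope $\varphi(g(u+1))/\varphi(g(u))$, so concavity gives $d(u+1)\le d(u)$. The identity $m(g(u))=u$ can be rewritten as

$$\sum_{k\in\mathbb Z}(u+k)\,\varphi(g(u+k))=0.$$

Since $\mathbb EN^2=2\int u\,(\mathbf 1\{u>0\}-F(u))\,du$, it follows that

$$\mathbb EN^2-V=-2\int u\,\varphi(g(u))\,d(u)\,du=2\int_0^1\sum_k(u+k)\,\varphi(g(u+k))\,\{d(u)-d(u+k)\}\,du.$$

The rearrangement is valid because both second moments are finite. For $k\ge0$, the factors $u+k$ and $d(u)-d(u+k)$ are both nonnegative. For $k<0$, both are nonpositive. Thus $\mathbb EN^2\ge V$.

Equality forces $d(u+1)=d(u)$ almost everywhere. Strict concavity of $H_\epsilon$ then gives $F=F_*$.

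*Part 2.* We first show that $m(Z)$ has a unimodal density. Taking logarithms in Jacobi's triple product,

$$\sum_kq^{k^2}\zeta^k=\prod_{k\ge1}(1-q^{2k})(1+q^{2k-1}\zeta)(1+q^{2k-1}/\zeta),$$

we obtain

$$h(z)=\text{const}+2\sum_{j\ge1}\frac{(-1)^{j-1}}{j}c_j\cos(j\kappa z),\qquad c_j=\frac{q^j}{1-q^{2j}}.$$

For $\epsilon\le2$ we have $\kappa\ge\pi$ and $q<0.0072$. Therefore

$$\sum_jc_j\le1.01q,\qquad\sum_jj^2c_j\le1.03q,\qquad\sum_{j\ge2}j^3c_j<c_1.$$

The functions $\kappa q$, $\kappa^2q$ and $\kappa^4q$ decrease for $\kappa\ge\pi$. Evaluating them at $\kappa=\pi$ gives

$$|h''|\le0.15,\qquad|h'''|\le1.45/\kappa,\qquad J\le\sup h'^2\le4.1\kappa^2q^2<0.0021.$$

The density $f$ of $m(Z)$ is symmetric, and $f(m(z))=\varphi(z)/m'(z)$. So $f$ is nonincreasing on $[0,\infty)$ provided that $z(1+h''(z))+h'''(z)\ge0$ for $z\ge0$. We check this on two ranges.

- On $[0,\pi/\kappa]$, the bound $|\sin j\kappa z|\le j\sin\kappa z$ gives $h'''(z)\ge2\kappa^3\sin(\kappa z)\,(c_1-\sum_{j\ge2}j^3c_j)\ge0$.
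- For $z\ge\pi/\kappa$, we have $z(1+h''(z))\ge0.85\pi/\kappa>|h'''(z)|$.

Now put $N=m(Z)$ and fix $c>0$. The superlevel sets of $f$ are centered intervals. Hence

$$\int\min\{f(u-t),cf(u)\}\,du=\int_0^\infty\big|(t+\{f>y\})\cap\{f>y/c\}\big|\,dy$$

is nonincreasing in $|t|$. One minus this quantity equals $\sup_E\{\mathbb P(N+t\in E)-c\,\mathbb P(N\in E)\}$. Over $|t|\le1$, this supremum is therefore largest at $t=1$.

Since $N+1=m(Z+\epsilon)$, its value at $t=1$ is $\sup_\alpha\{H_\epsilon(\alpha)-c\alpha\}$. As $H_\epsilon$ is the infimum of its tangent lines, (3) follows. ∎

**Proof of Lemma 6.** For each $t$, condition (3) is equivalent to

$$\mathbb Ef(N+t)\le H_\epsilon(\mathbb Ef(N))\quad\text{for all continuous }f:\mathbb R\to[0,1]. \tag{5}$$

One direction is Jensen's inequality over the level sets of $f$. The other follows by approximating indicators in $L^1$ of the sum of the two laws. So the class of $\epsilon$-noises is closed under weak limits. A minimizing sequence is tight, and Fatou's lemma gives a minimizer. It is centered because the class is translation invariant.

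For $\gamma\in(0,1)$, take $N$ with probability $1-\gamma$ and $2Z/\epsilon$ with probability $\gamma$. Add independent Laplace noise of scale $\gamma$, and call the result $N^\gamma$. We claim that $N^\gamma$ is an $\epsilon'$-noise for some $\epsilon'<\epsilon$.

Let $\alpha=\mathbb P(N^\gamma\in E)$ and $\beta=\mathbb P(N^\gamma+t\in E)$, with $|t|\le1$. The Laplace term gives $\beta\le e^{1/\gamma}\alpha$ and $1-\beta\ge e^{-1/\gamma}(1-\alpha)$. The slope of $H_{\epsilon/2}$ is infinite at $0$ and zero at $1$. Hence $\beta\le H_{\epsilon/2}(\alpha)$ whenever $\alpha\notin[\eta,1-\eta]$, for some $\eta=\eta(\gamma)>0$.

If $\alpha\in[\eta,1-\eta]$, write $\alpha=(1-\gamma)\alpha_1+\gamma\alpha_2$ according to the two mixture components. Then

$$\beta\le(1-\gamma)H_\epsilon(\alpha_1)+\gamma H_{\epsilon/2}(\alpha_2)<H_\epsilon(\alpha).$$

The strict inequality follows from strict concavity if $\alpha_1\ne\alpha_2$, and from $H_{\epsilon/2}(\alpha)<H_\epsilon(\alpha)$ otherwise. The admissible pairs $(\alpha_1,\alpha_2)$ form a compact set, so the gap is bounded below. Since $H_{\epsilon'}\to H_\epsilon$ uniformly as $\epsilon'\uparrow\epsilon$, the claim follows.

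Take $N_n=N^{\gamma_n}$ with $\gamma_n\to0$ slowly enough, using $Z/\epsilon_n$ for the finitely many initial $n$. The convergence and moment statements are immediate from the construction. ∎

### A.3 Proofs for Section 3.4

**Proof of Theorem 8.** Let $D=\sum_i(X_i-[X_i]_{\hat a}^{\hat b})$ be the clamping error, so that

$$n(\hat\mu-\bar X)=\hat RN_n-D. \tag{6}$$

Observations in marked cells are not moved. The grid satisfies $y_{-M}\le1/L$, $L^3\le y_M\le2L^3$ and $y_j\le2y_{j-1}$. For a cell of index $j$,

$$\mathbb P(|Z_C|>z_C)\le e^{-z_C^2/2}\le e^{-\omega^2/2-|j|}. \tag{7}$$

An unmarked cell has $n_C\le\tau(z_C+|Z_C|)$. Hence the number $K$ of observations in unmarked cells satisfies

$$K\le\tau\sum_C(z_C+|Z_C|),\qquad\tau\sum_Cz_C=O(\log^4L),\qquad\|K\|_4=O(\log^4L). \tag{8}$$

*Part (a).* Choose $c$ with $P(|X|\le c)\ge1/2$. With probability tending to one, $\max_i|X_i|\le3sL$ and more than $K$ observations lie in $[-c,c]$. Then every observation lies in a cell with $y_j\le6sL$, and $[\hat a,\hat b]$ meets $[-c,c]$. On this event,

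$$|D|\le cK+\tau\sum_{C:\,y_j\le6sL}(z_C+|Z_C|)\,y_j.$$

The last term has expectation at most

$$2\tau L\sum_{j\le\omega\log(6s)}(\omega+1+|j|/\omega)\,e^{j/\omega}=O(\omega^3L).$$

Thus $D=O_p(\omega^3L)$.

For $u\ge\max\{0,\log(6s)\}$, the cells with $y_j>e^uL$ are empty on the same event. By (7), the probability that any of them is marked is at most $2\sum_{j>2u}e^{-j}+o(1)$. So $\hat R=O_p(L)$, and (6) proves (a).

*Part (b).* Let $G$ be the event on which:

- $|Z_C|\le z_C$ for every cell;
- all observations lie in $[a^+,b^+]$;
- each of $[a^+,a^-]$ and $[b^-,b^+]$ contains at least $\lambda/4$ observations.

By (4), (7) and Chebyshev's inequality,

$$\mathbb P(G^c)\le5e^{-\omega^2/2}+18/\lambda. \tag{9}$$

Since $|a^+|$ and $|b^+|$ are $O(L)$, the cells cover $[a^+,b^+]$. On $G$, (8) gives $K<\lambda/4$, so both end intervals contain an observation in a marked cell. Hence $[a_0,b_0]\supseteq[a^-,b^-]$. By regularity, the widening is at least $R^-/\omega\ge R^+-R^-$. Therefore $[\hat a,\hat b]\supseteq[a^+,b^+]$.

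On $G$ no empty cell is marked, so every marked cell meets $[a^+,b^+]$. This interval contains a median, and the medians are bounded. Thus $|a^+|$ and $|b^+|$ are $O(R_n)$, and each marked cell has length $O(R_n/\omega+1/L)=o(R_n)$. We conclude that

$$D=0\quad\text{and}\quad\hat R=(1+o(1))R_n\quad\text{uniformly on }G. \tag{10}$$

Together with (6) and (9), this proves (b).

*Part (c).* Now $\mathbb P(G^c)$ is negligible. We always have $\hat R\le8L^3$ and

$$|D|\le2y_MK+2\sum_i|X_i|\,\mathbf 1\{|X_i|>y_M\}. \tag{11}$$

By (8) and (A.2), $\|D\|_4=O(L^4)$. By (10), $\|D\|_2\le\|D\|_4\,\mathbb P(G^c)^{1/4}$ is negligible, and $\mathbb E\hat R^2=(1+o(1))R_n^2$. Since $N_n$ is centered and independent, (6) gives the first expansion.

For the second expansion, write

$$n^2\mathbb E(\hat\mu-\mu)^2=n\sigma^2+n^2\mathbb E(\hat\mu-\bar X)^2-2\,\mathbb E[(S-n\mu)D].$$

It suffices to show that the last term tends to zero.

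Call a cell *heavy* if $nP_n(C)\ge L^2$, and let $U$ be the union of the heavy cells. Then $nP_n(U^c)\le(4M+1)L^2+o(1)=O(L^3)$. By the binomial Chernoff bound, a given heavy cell is unmarked with probability at most

$$e^{-L^2/8}+\mathbb P(\tau|Z|\ge L^2/4),$$

which is $O(n^{-k})$ for every $k$.

Let $\tilde D$ be the clamping error obtained by marking all heavy cells and leaving the other marks unchanged. It also obeys (11). Hence $\|D-\tilde D\|_2=O(n^{-k})$ for every $k$, and $\|\tilde D\|_2$ is negligible.

The variable $\tilde D$ is measurable with respect to the $\sigma$-field $\mathcal F$ generated by the $Z_C$ and by the indices and values of the observations outside $U$. We have $\mathbb E[S-n\mu\mid\mathcal F]=\sum_iY_i$, where $Y_i=X_i-\mu$ if $X_i\notin U$, and $Y_i=\mathbb E[X-\mu\mid X\in U]$ otherwise.

The $Y_i$ are independent and centered. Since $\mathbb E[X-\mu;U]=-\mathbb E[X-\mu;U^c]$, Cauchy–Schwarz and truncation at $L^2$ give

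$$\mathbb EY_i^2\le2\,\mathbb E[(X-\mu)^2;U^c]=O(L^7/n).$$

Consequently,

$$|\mathbb E[(S-n\mu)D]|\le O(L^{7/2})\,\|\tilde D\|_2+\sigma\sqrt n\,\|D-\tilde D\|_2\to0.\qquad∎$$

### A.4 Proofs for Section 3.5

The lower bounds rest on the following observation. Planting a few records in a set that already contains many barely changes the law of the sample.

**Lemma 13 (Replacement).** *Let $\underline X\sim P^n$, let $1\le j=O(L)$, and let $A,B$ be sets of probability at least $\lambda/(2n)$. Choose $j$ disjoint blocks of size $d=\lfloor n/(2j)\rfloor$ among the first $\lfloor n/2\rfloor$ indices, and pick one index uniformly and independently from each block. Form $\underline X^A$ by replacing these records with independent draws from $P(\cdot\mid A)$. Form $\underline X^B$ in the same way, at the same indices.*

*Then $\underline X^A$ and $\underline X^B$ differ in at most $j$ records. Each has a density $\rho$ with respect to $P^n$ that depends only on the first $\lfloor n/2\rfloor$ records, and $\mathbb E|\rho-1|$ is negligible.*

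**Proof.** For $\underline X^A$, the density is the product over blocks of the number of records of the block in $A$, divided by $dP(A)$. Under $P^n$ these factors are independent and nonnegative, with mean one and variance at most $1/(dP(A))$. Telescoping the product gives

$$\mathbb E|\rho-1|\le j\,(dP(A))^{-1/2}=O(j^{3/2}\lambda^{-1/2}).$$

The same argument applies to $B$. ∎

**Proof of Theorem 9.** Work along a subsequence with $\xi_n\xrightarrow{d}\xi$. Suppose that the sets $A$ and $B$ have probability at least $\lambda/(2n)$, and that $(x'-x)/R_n\to t$ uniformly over $x\in A$ and $x'\in B$.

Apply Lemma 13 with $j=1$, and let $\xi^A,\xi^B$ be the normalized errors computed on the two data sets. Both converge in distribution to $\xi$. Also $t_n=(S(\underline X^B)-S(\underline X^A))/R_n\to t$.

For continuous $f:\mathbb R\to[0,1]$, apply (2) to the function $y\mapsto f((ny-S(\underline X^A))/R_n)$. This gives

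$$\mathbb Ef(\xi^B+t_n)\le H_\epsilon(\mathbb Ef(\xi^A)).$$

In the limit, $\xi$ satisfies (5), and hence (3), at the shift $t$. Exchanging $A$ and $B$ gives the shift $-t$.

*Part 1.* By (4), we may take $A=[a^+,a^-]$, $B=[b^-,b^+]$ and $t=1$. Proposition 5 then gives $\mathbb E\xi^2\ge V(\epsilon)$.

*Part 2.* Put $\delta=R^+-R^-$, which is positive and $o(R_n)$. By (4), the density is at least $\lambda/(2n\delta)$ at some point of each end interval. By unimodality, the same bound holds throughout $[a^-,b^-]$.

For $t\in(0,1)$, keep $A$ and take $B=[a^-+tR^-,\,a^-+tR^-+\delta]$. This interval lies in $[a^-,b^-]$, so it has probability at least $\lambda/(2n)$. Hence $\xi$ is an $\epsilon$-noise.

Finally, if $\liminf\mathbb E\xi_n^2$ is finite, a subsequence attaining it is tight. Fatou's lemma gives both bounds on the lower limit. ∎

**Proof of Theorem 10.** *Part 1.* By Lemma 3, every sequence $(P_{\theta_n})$ with $\theta_n\in\Theta$ is regular. So Theorem 8(c) and the second-moment bound of Theorem 9 hold uniformly on $\Theta$. The former, with $w=v(\epsilon)$, gives the upper bound.

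For the lower bound we use the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Let $\pi$ be a squared-cosine prior density on $\Theta$, vanishing at the endpoints, and let $I=\int\pi'^2/\pi<\infty$. The score of the sample is $S-n\mu_\theta$, so under the joint law

$$\mathbb E[S-n\mu_\theta\mid\underline X]=-\mathbb E[\pi'(\theta)/\pi(\theta)\mid\underline X].$$

Put $\Delta=n(\tilde\mu-\bar X)$. We may assume $\mathbb E\Delta^2<\infty$, since the Bayes risk is otherwise infinite. Given $\underline X$, the variable $\Delta$ is independent of $\theta$. Therefore

$$\int\mathcal E_n(\tilde\mu,P_\theta)\,\pi(\theta)\,d\theta=\mathbb E\Delta^2+2\,\mathbb E[\Delta(S-n\mu_\theta)]\ge\mathbb E\Delta^2-2\sqrt{I\,\mathbb E\Delta^2}.$$

Theorem 9 gives $\mathbb E\Delta^2\ge(v(\epsilon)-o(1))\int R_n(P_\theta)^2\pi(\theta)\,d\theta$. This tends to infinity because the support is unbounded. Hence

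$$\int\mathcal E_n(\tilde\mu,P_\theta)\,\pi(\theta)\,d\theta\ge(v(\epsilon)-o(1))\int R_n(P_\theta)^2\,\pi(\theta)\,d\theta, \tag{12}$$

which proves the lower bound.

*Part 2.* Let $f$ be the centered Laplace density of scale $s'<s$, and let $\Theta=[-\delta,\delta]$. For small $\delta$, we have $P_\theta(|X|\ge c)\le e^{-c/s}$ and $|\mu_\theta|\le\min\{c_0,s\log2\}$. So $P_\theta$ belongs to $\mathcal P$ and satisfies (A.1). Moreover,

$$R_n(P_\theta)/L\to(1/s'-\theta)^{-1}+(1/s'+\theta)^{-1}\ge2s'.$$

Both lower bounds now follow from (12), Fatou's lemma and Theorem 9, on letting $s'\uparrow s$.

For the upper bounds, clamp at $\pm(c_0+sL)$ and add $2(c_0+sL)N$ to the sum, where $N$ is a centered minimizer from Lemma 6. Each observation moves by an amount $Y$ with $|Y|\le(|X-\mu|-sL)_+$. By (A.2), $\mathbb E|Y|\le2s/n$ and $\mathbb EY^2\le4s^2/n$.

The total clamping error thus has second moment at most $8s^2$. The bias of the estimator is at most $2s/n$ in absolute value, and clamping does not increase variance. So both criteria are at most $4v(\epsilon)(c_0+sL)^2+8s^2$. ∎

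**Proof of Proposition 11.** Let $P_0=\mathrm{Unif}[0,1]$ and $n_0=1$. We define

$$P_k=(1-k/n_k)P_{k-1}+(k/n_k)\,\mathrm{Unif}[\log n_k,\log n_k+1],$$

choosing $n_k\ge4^kk^2n_{k-1}$ inductively as follows.

Draw $\underline X\sim P_{k-1}^n$. Form $\underline X'$ by replacing each record, independently with probability $k/n$, by a draw from $\mathrm{Unif}[L,L+1]$. By Chebyshev's inequality, the number $K$ of replacements lies in $[k/2,2k]$ with probability at least $1-4/k$. On this event and for large $n$, $S(\underline X')-S(\underline X)\ge kL/4$.

By hypothesis, $\gamma_n=\mathbb P(n\tilde\mu_n(\underline X)>S(\underline X)+L)\to0$. Apply (2), with $\underline X'$ reset to $\underline X$ when $K>2k$. This gives

$$\mathbb P\big(n\tilde\mu_n(\underline X')>S(\underline X)+L,\ K\le2k\big)\le H_{2k\epsilon}(\gamma_n)\to0.$$

So we can choose $n_k$ such that, under $P_k$ and at $n=n_k$,

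$$\mathbb P\big(n(\bar X-\tilde\mu_n)\ge(k/4-1)L\big)\ge1-5/k. \tag{13}$$

The $P_k$ converge in total variation to a distribution $P$, and $n_k\,\mathrm{TV}(P_k,P)\le n_k\sum_{j>k}j/n_j\le4^{-k}$. Hence (13) holds under $P$ up to an error of $4^{-k}$, and $n(\tilde\mu_n-\bar X)/L$ is not tight.

The density of $P$ is at most one, so (A.1) holds. Also $X\ge0$ and $\mathbb E_Pe^{X/2}\le e^{1/2}(1+\sum_kk/\sqrt{n_k})<\infty$, which implies (A.2). ∎

### A.5 Proofs for Section 4

**Proof of Theorem 12.** All expectations are under $P$ unless stated otherwise. Put $t_i=\ell(X_i)-\mathbb E\ell$, and shift the quantiles and $k_n'$ accordingly. Write $\tilde t_i=[t_i]_{a^+}^{b^+}$, $S=\sum t_i$, $T=\sum\tilde t_i$ and $\sigma^2=\mathbb Et_1^2$. Let $R=R^+$, so that $R\to\infty$, $R=O(L)$ and $R\sim R^-\sim R_n$.

We use two classical facts (Petrov, 1975, Chapters III and VII).

- *Local limit theorem.* Since $t_1$ has a bounded density and finite variance, the density $f_n$ of $S$ satisfies $\sup_x|\sigma\sqrt n\,f_n(\sigma\sqrt n\,x)-\varphi(x)|\to0$.
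- *Kolmogorov–Rogozin inequality.* If each of $r$ independent variables gives mass at most $3/4$ to every interval of length $\delta$, then their sum gives mass $O(r^{-1/2})$ to every such interval.

By (A.1), the second fact applies, with one fixed $\delta$, to all laws within total variation distance $1/4$ of the law of $t_1$.

The Neyman–Pearson test is $\psi=\mathbf 1\{S>k_n\}$, where $k_n/(\sigma\sqrt n)\to z=\Phi^{-1}(1-\alpha)$. Up to a factor that does not depend on $\phi$, the type II error of a test $\phi$ equals

$$\Psi(\phi)=\sqrt n\,\mathbb E[e^{S-k_n}(1-\phi)].$$

The local limit theorem gives $\Psi(\psi)\to\varphi(z)/\sigma$. It therefore suffices to estimate $\log\Psi(\phi)$.

*Location of the cutoff.* By the local limit theorem and dominated convergence,

$$\mathbb P(S+RZ/\epsilon>k_n+R)-\alpha=\mathbb E\int_{k_n+R-RZ/\epsilon}^{k_n}f_n=-\Big(\frac{\varphi(z)}{\sigma}+o(1)\Big)\frac R{\sqrt n}.$$

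Replace $t_i$ by $\tilde t_i$ one index at a time. At each step, the sum of the other terms and $RZ/\epsilon$ has density $O(n^{-1/2})$, by Kolmogorov–Rogozin and $R/\epsilon\ge1$. So the probability changes in total by $O(n^{-1/2})\,n\mathbb E|t_1-\tilde t_1|$. Since $0\in[a^+,b^+]$, (4) and (A.2) give

$$n\mathbb E|t_1-\tilde t_1|\le2L^2/\lambda+n\mathbb E[|t_1|;|t_1|>L^2]\to0.$$

Hence the cutoff $k_n+R$ gives size below $\alpha$, and $k_n'\le k_n+R$.

*Upper bound.* We have $S\le T+\sum_i(t_i-b^+)_+$. By (A.3), $\zeta=\mathbb Ee^{(t_1-b^+)_+}\le1+C/(\lambda n)$. Let $\tilde P$ have density $e^{(t_1-b^+)_+}/\zeta$ with respect to $P$, and put $g(y)=e^y\Phi(\epsilon(R-y)/R)$. Then

$$\Psi(\phi_n)\le\sqrt n\,\zeta^n\,\mathbb E_{\tilde P}\,g(T-k_n).$$

Here $\zeta^n\to1$. Under $\tilde P$, the law of $\tilde t_1$ converges in total variation to that of $t_1$ under $P$. So $T$ gives mass $O(n^{-1/2})$ to every unit interval. Since $\sup_{[i,i+1]}g\le e^2\inf_{[i-1,i]}g$ for every integer $i$,

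$$\Psi(\phi_n)=O\Big(\int g\Big)=O\big(\mathbb Ee^{R+RZ/\epsilon}\big)=O\big(e^{R+R^2/(2\epsilon^2)}\big).$$

*Lower bound.* Let $\phi$ be an $\epsilon$-GDP test of level $\alpha$, and put $\bar\phi=1-\phi$. We may assume $\Psi(\phi)\le e^{R^2/\epsilon^2}$. The level condition gives, for some constant $c>0$,

$$\mathbb E[\bar\phi;\,S\ge k_n-1]\ge\mathbb P(k_n-1\le S\le k_n)\ge4c/\sqrt n.$$

The region $S>k_n+2R^2/\epsilon^2$ contributes at most $e^{-R^2/\epsilon^2}/\sqrt n$ to the left side. Within the remaining window, the region $\bar\phi<R^{-3}$ contributes $O(1/(R\sqrt n))$. Therefore the set

$$\Gamma=\{k_n-1\le S\le k_n+2R^2/\epsilon^2,\ \bar\phi\ge R^{-3}\}$$

has probability at least $3c/\sqrt n$.

Apply Lemma 13 with $j=\lfloor R/\epsilon^2\rfloor$, taking for $A$ and $B$ the sets of records with $t\in[a^+,a^-]$ and $t\in[b^-,b^+]$. Conditioning on the first half of the sample shows that both densities satisfy

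$$\mathbb E\big[|\rho-1|;\,|S-k_n|\le L^3\big]\le\mathbb E|\rho-1|\cdot O(L^3/\sqrt n)=o(1/\sqrt n). \tag{14}$$

In particular, $\mathbb P(\underline X^A\in\Gamma)\ge2c/\sqrt n$.

Now $S(\underline X^B)-S(\underline X^A)\in[jR^-,jR]$, and privacy gives $\bar\phi(\underline X^A)\le H_{j\epsilon}(\bar\phi(\underline X^B))$. So whenever $\underline X^A\in\Gamma$, the data set $\underline X^B$ lies in

$$\Gamma'=\big\{k_n-1+jR^-\le S\le k_n+L^3,\ \ \bar\phi\ge\Phi(\Phi^{-1}(R^{-3})-j\epsilon)\big\}.$$

By (14) again, $P^n(\Gamma')\ge c/\sqrt n$. Since $|\Phi^{-1}(R^{-3})|=O(\sqrt{\log R})$, we obtain

$$\log\Psi(\phi)\ge\log c-1+jR^-+\log\Phi\big(\Phi^{-1}(R^{-3})-j\epsilon\big)=(1+o(1))\frac{R^2}{2\epsilon^2}.$$

This matches the upper bound. ∎
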